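# Hidden Convexity and Uniqueness for a Semilinear Elliptic Control Problem with Pointwise State or Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** A tracking problem for $-\Delta y+d(y)=u$ with monotone $d\in C^2$, Tikhonov parameter $\kappa$, and constraints $a\le\lambda u+y\le b$ is studied, where $\lambda\ge0$, $a<0<b$, and $d(a)\le 0\le d(b)$. Control, observation, and constraints act in the whole domain, and there are no further bounds on the control. If $\lambda=0$, $d'$ is convex on $[a,b]$, and $\kappa$ lies below an explicit bound, then the problem is strongly convex in the state for every desired state. If $\lambda=0$ and $d'$ is not convex there, then for every $\kappa$ some desired state has two global solutions. For non-affine $d$ and small $\kappa,\lambda$, we determine the order of the radius of the largest $L^\infty$-ball of desired states with a unique solution, provided that $\lambda/\kappa$ stays away from a critical ratio. The order is $\lambda^{-1}+\kappa\lambda^{-3}$ above this ratio and $\kappa^{-1}$ below it.

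**Key words:** Semilinear elliptic equation, state constraints, Lavrentiev regularization, global optimality, uniqueness, second-order conditions

**AMS subject classifications.** 49K20, 49J20, 90C26

## 1 Introduction

The subject of this paper is the uniqueness of solutions to the optimal control problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{minimize}\;\; J(y,u):=\dfrac12\displaystyle\int_\Omega (y-y_d)^2\,dx+\dfrac\kappa2\int_\Omega u^2\,dx & \\[2mm]
\text{subject to}\;\; -\Delta y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+\beta y=0\ \text{ on }\Gamma, & (1)\\[1mm]
\text{and}\;\; a\le\lambda u+y\le b\ \text{ a.e. in }\Omega. & (2)
\end{array}\right.
$$

Here $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, $y_d\in L^2(\Omega)$, and $\kappa>0$, $\lambda\ge0$, $\beta\ge0$ are constants. Throughout, $d\in C^2(\mathbb R)$ is nondecreasing, and the bounds are real numbers with

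$$a<0<b,\qquad d(a)\le0\le d(b).\tag{3}$$

For $\lambda=0$, (2) is a pure state constraint. For $\lambda>0$, it is the associated Lavrentiev regularization.

Meyer and Tröltzsch [12] treated the case $\lambda\neq 0$ by taking $\lambda u+y$ as a new control. They obtained bounded Lagrange multipliers and proved local optimality under a second-order sufficient condition (SSC). Second-order conditions for $\lambda=0$ are found in Casas, de los Reyes and Tröltzsch [5], and perturbations of state-constrained semilinear problems are analyzed by Hinze and Meyer [9]. Such conditions are assumptions on an unknown solution, and checking them is a problem of its own, see Rösch and Wachsmuth [15]. They do not tell whether a computed stationary point is a global solution.

The closest earlier work on this question is due to Ahmad Ali, Deckelnick and Hinze [1, 2]. They show that a stationary point is the unique global solution if a norm of its adjoint state is below an explicit bound, and they also admit control constraints. Uniqueness for small desired states is proved by Porretta and Zuazua [14]. In the opposite direction, Pighin [13] constructed desired states with two global solutions, for boundary control and for disjoint control and observation regions. Christof and Hafemeyer [7] showed that every non-affine, weakly continuous control-to-state map leads to nonuniqueness if a desired control may be chosen as well. As they point out, this can fail if the desired control is zero. An example governed by the obstacle problem is given by Christof and Wachsmuth [8]. To our knowledge, neither a characterization of uniqueness for all desired states nor matching bounds for the range of uniqueness have been known for (P). We provide both.

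Our first result, Theorem 7, concerns $\lambda=0$. If $d'$ is convex on $[a,b]$ and $\kappa$ is below an explicit bound that does not depend on $\Omega$ or $y_d$, then (P) is a *strongly convex* problem in the variable $y$. This covers $y^3$, $e^y-1$, and $\sinh y$. No smallness of the adjoint state is involved. If $d'$ is not convex on $[a,b]$, then for every $\kappa>0$ some bounded desired state has two global solutions.

Our second result, Theorem 8, includes $\lambda>0$. It is governed by the number

$$\theta:=\sup\big\{\langle d''(Z)\,\Delta Z\rangle \;\big|\; Z\in C^\infty(\mathbb R^N)\text{ periodic},\ a<Z-\Delta Z<b\big\}.\tag{4}$$

The period cell may be any cube $(0,r)^N$, and $\langle\cdot\rangle$ is the mean over that cube. The number $\theta$ is finite and nonnegative, and it vanishes exactly if $d'$ is convex on $[a,b]$. Let $R$ be the radius of the largest ball around $0$ in $L^\infty(\Omega)$ whose desired states all have a unique solution. If $d$ is not affine on $[a,b]$, $\varepsilon\in(0,1)$ is fixed, and $\kappa,\lambda$ are small, then up to constant factors

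$$R\asymp\frac1\lambda+\frac{\kappa}{\lambda^3}\quad\text{for }\lambda\ge(1+\varepsilon)\theta\kappa,\qquad\quad R\asymp\frac1\kappa\quad\text{for }\lambda<(1-\varepsilon)\theta\kappa .$$

The lower bounds assert that there is only one *stationary point*, while the upper bounds produce two *global solutions*. In the first range, we also prove the condition (SSC) of [12] for $\lambda>0$ and desired states up to the lower bound. The constants are good enough to settle both numerical examples of [12], see Section 7.

Our method needs the control, the observation, and the constraints to be distributed over all of $\Omega$. Additional control bounds and negative $\lambda$ are not considered.

*Remark 1.* The choice $\beta=1$ gives the state equation of [12]. The Neumann problem used in the numerical tests there is obtained with $\beta=0$, by including the linear term in $d$.

## 2 Standard results

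We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$, and $s_\pm=\max\{\pm s,0\}$. We set $I=[a,b]$, $\ell=b-a$, and

$$M_i=\max_I|d^{(i)}|\ \ (i=0,1,2),\qquad K=\max_I\,(d'^2+d\,d'')_-,\qquad \delta_\kappa=1-M_1\sqrt\kappa-K\kappa .$$

Generic constants $c,C>0$ may depend on $\Omega,\beta,d,a,b$ and on $\varepsilon$, but never on $\kappa$, $\lambda$, or $y_d$. The *reflection* that replaces $y,u,y_d,a,b,d(s)$ by $-y,-u,-y_d,-b,-a,-d(-s)$ preserves our assumptions.

Let $A$ be the nonnegative self-adjoint operator in $L^2(\Omega)$ defined by

$$(Ay,w)=\int_\Omega\nabla y\cdot\nabla w\,dx+\beta\int_\Gamma y\,w\,ds\qquad\forall\,w\in H^1(\Omega).\tag{5}$$

Its domain $W$ is equipped with the norm $\|h\|_W^2=\|h\|^2+\kappa\|Ah\|^2$, so that

$$\sqrt\kappa\,\|\nabla h\|^2\le\sqrt\kappa\,\|h\|\,\|Ah\|\le\tfrac12\|h\|_W^2.\tag{6}$$

Since $N\le3$, the space $W$ is continuously embedded in $H^1(\Omega)\cap L^\infty(\Omega)$, see [16, Chapter 4]. Hence $U(y):=Ay+d(y)$ defines a map of class $C^2$ from $W$ to $L^2(\Omega)$.

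We eliminate the control by $u=U(y)$, as is common for linear state equations, cf. [4]. Then (P) amounts to minimizing

$$j(y):=E(y)-(y_d,y)+\tfrac12\|y_d\|^2,\qquad E(y):=\tfrac12\|y\|^2+\tfrac\kappa2\|U(y)\|^2,$$

over the set of admissible states

$$Y_\lambda:=\{y\in W\mid a\le y+\lambda U(y)\le b\ \text{ a.e. in }\Omega\}.$$

The advantage is that $y_d$ does not appear in $j''=E''$.

**Lemma 1.** *Let $y\in W$ and $s\ge0$. If $Ay<0$ a.e. on $\{y>s\}$, then $y\le s$.*

*Proof:* By (5), $(Ay,(y-s)_+)\ge0$. Hence $\{y>s\}$ is a null set. $\square$

**Lemma 2.** *We have $\emptyset\ne Y_\lambda\subset Y_0$, and $\lambda|U(y)|\le\ell$ for $y\in Y_\lambda$. If $\lambda>0$, then $y+\lambda U(y)=v$ has a solution $y\in Y_\lambda$ for every measurable $v:\Omega\to I$. The sublevel sets of $E$ in $Y_\lambda$ are compact in $L^2(\Omega)$, and* (P) *has a global solution.*

*Proof:* Clearly $0\in Y_0$. Let $\lambda>0$, $y\in Y_\lambda$, and $v=y+\lambda U(y)$. On $\{y>b\}$, assumption (3) gives $\lambda Ay=v-y-\lambda d(y)<0$. So $y\le b$ by Lemma 1, and $y\ge a$ by reflection. It follows that $\lambda|U(y)|=|v-y|\le\ell$.

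For given $v$, we continue $d|_I$ by constants and solve the resulting monotone equation. The same argument shows that its solution has values in $I$.

Finally, a sequence in $Y_\lambda$ with bounded $E(y_n)$ is bounded in $W$. A subsequence converges to some $y$ weakly in $W$ and strongly in $L^2(\Omega)$, and then $U(y_n)\rightharpoonup U(y)$. Thus $y\in Y_\lambda$ and $E(y)\le\liminf E(y_n)$. This proves the last two assertions. $\square$

For a state $\bar y\in Y_\lambda$ we always write $\bar u=U(\bar y)$, $\bar v=\bar y+\lambda\bar u$, and $L=A+d'(\bar y)$.

**Definition 1.** *For $\lambda=0$, a state $\bar y\in Y_0$ is called stationary if*

$$j'(\bar y)(y-\bar y)=(\bar y-y_d,y-\bar y)+\kappa\,(\bar u,L(y-\bar y))\ge0\qquad\forall\,y\in Y_0.\tag{7}$$

*In this case we put $p=-\kappa\bar u$. For $\lambda>0$, a state $\bar y\in Y_\lambda$ is called stationary if there are $p\in W$ and $\mu\in L^2(\Omega)$ such that, a.e. in $\Omega$,*

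$$Lp=\bar y-y_d+\mu,\qquad\kappa\bar u+p+\lambda\mu=0,\qquad\mu\,(s-\bar v)\le0\quad\forall\,s\in I.\tag{8}$$

System (8) is the optimality system of [12] with $\mu=\mu_b-\mu_a$.

**Lemma 3.** *Every local minimizer of $j$ on $Y_\lambda$, in the topology of $W$, is stationary.*

*Proof:* For $\lambda=0$, this follows from the convexity of $Y_0$. For $\lambda>0$, we repeat the argument of [12]. The operator $1+\lambda L:W\to L^2(\Omega)$ is invertible, so $v=y+\lambda U(y)$ is a local coordinate near $\bar y$. Define $\mu\in L^2(\Omega)$ by

$$j'(\bar y)h=-(\mu,h+\lambda Lh)\qquad\forall\,h\in W.\tag{9}$$

Local optimality gives $(\mu,v-\bar v)\le0$ for all measurable $v:\Omega\to I$, which is the third condition in (8). For $p:=-\kappa\bar u-\lambda\mu$, equation (9) reads $(p,Lh)=(\bar y-y_d+\mu,h)$. Since $L$ is self-adjoint, $p$ belongs to $W$ and solves the adjoint equation. $\square$

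Conversely, (8) implies (9). To compare a stationary $\bar y$ with another $y\in Y_\lambda$, we put

$$h=y-\bar y,\qquad v=y+\lambda U(y),\qquad B=d(y)-d(\bar y)-d'(\bar y)h .$$

Then $|h|\le \ell$, $|B|\le\frac12M_2h^2$, and $v-\bar v=h+\lambda Lh+\lambda B$. For $\lambda>0$, (8) and (9) therefore yield

$$j'(\bar y)h=\int_\Omega|\mu|\,|v-\bar v|\,dx+\lambda\,(\mu,B).\tag{10}$$

## 3 Convexity with respect to the state

For $z,h\in W$, the second derivative of $E$ is

$$
\begin{aligned}
E''(z)h^2&=\|h\|^2+\kappa\|Ah+d'(z)h\|^2+\kappa\int_\Omega U(z)\,d''(z)\,h^2dx\\
&=\|h\|_W^2+2\kappa\int_\Omega d'(z)\,h\,Ah\,dx+\kappa\int_\Omega(d'^2+d\,d'')(z)\,h^2dx+\kappa\,T(z,h),
\end{aligned}\tag{11}
$$

where

$$T(z,h):=\int_\Omega Az\;d''(z)\,h^2\,dx .$$

The term $T$ is the critical one, because $Az$ is unbounded on $Y_0$. We look for situations in which the following condition holds with some $\delta\in(0,1]$:

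$$(\mathrm C_\delta)\qquad E''(z)h^2\ge\delta\,\|h\|_W^2\qquad\text{for all }z\in\operatorname{conv}Y_\lambda\text{ and all }h\in W.$$

If $d'$ is convex, then $T$ has a lower bound that contains no derivatives of $z$. The first step of the proof is the convexity argument behind Kato's inequality [10].

**Lemma 4.** *If $d'$ is convex on $I$, then*

$$T(z,h)\ge-2\int_\Omega\big(M_1-d'(z)\big)\,h\,Ah\,dx\qquad\forall\,z\in Y_0,\ h\in W.$$

*Proof:* Let $\phi\in C^2(I)$ be convex. Put $w=\phi(z)-\phi(0)$ and $m=\max_I\phi-\phi(0)\ge0$. Then $w\le m$, and $w\le z\,\phi'(z)$ by convexity. We use (5), first for $z$ with the test function $\phi'(z)h^2$, and then for $h$ with the test function $wh$:

$$
\begin{aligned}
\int_\Omega Az\,\phi'(z)h^2dx&=\int_\Omega\big(\phi''(z)|\nabla z|^2h^2+2h\,\nabla w\cdot\nabla h\big)dx+\beta\int_\Gamma z\,\phi'(z)h^2ds\\
&\ge2\int_\Omega h\,\nabla w\cdot\nabla h\,dx+\beta\int_\Gamma w\,h^2ds\\
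&=2(Ah,wh)-2\int_\Omega w\,|\nabla h|^2dx-\beta\int_\Gamma w\,h^2ds\\
&\ge2(Ah,wh)-2m\,(Ah,h)\;=\;-2\int_\Omega\big(\max_I\phi-\phi(z)\big)\,h\,Ah\,dx .
\end{aligned}
$$

The Bernstein polynomials of $d'$ are convex and converge to $d'$ in $C^1(I)$. We insert them for $\phi$ and pass to the limit. $\square$

**Theorem 1.** *Let $d'$ be convex on $I$ and $\delta_\kappa>0$. Then $(\mathrm C_{\delta_\kappa})$ holds for every $\lambda\ge0$. For $\lambda=0$ and every $y_d\in L^2(\Omega)$, problem* (P) *has exactly one stationary point $\bar y$, and*

$$j(y)\ge j(\bar y)+\frac{\delta_\kappa}2\,\|y-\bar y\|_W^2\qquad\forall\,y\in Y_0.\tag{12}$$

*The map $y_d\mapsto\bar y$ is Lipschitz continuous from $L^2(\Omega)$ to $W$ with constant $1/\delta_\kappa$.*

*Proof:* For $z\in Y_0$, (11) and Lemma 4 give

$$E''(z)h^2\ge\|h\|_W^2+\kappa\int_\Omega\big(4d'(z)-2M_1\big)h\,Ah\,dx-\kappa K\|h\|^2 .$$

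Since $0\le d'\le M_1$ on $I$, we have $|4d'(z)-2M_1|\le2M_1$. By (6), the right-hand side is at least $\delta_\kappa\|h\|_W^2$. This proves $(\mathrm C_{\delta_\kappa})$, because $\operatorname{conv}Y_\lambda\subset Y_0$.

Taylor's formula and (7) give (12) for every stationary point. Hence there is at most one, and there is one by Lemmas 2 and 3. Adding the inequalities (12) for two desired states, we obtain $\delta_\kappa\|\bar y_1-\bar y_2\|_W^2\le(y_{d,1}-y_{d,2},\bar y_1-\bar y_2)$. $\square$

Since $\|U(y)-\bar u\|\le(\kappa^{-1/2}+M_1)\|y-\bar y\|_W$, estimate (12) includes global quadratic growth with respect to the control.

*Remark 2.* Theorem 1 carries over to the tracking problem for $\partial_ty+Ay+d(y)=u$ on $(0,t_1)$, with a fixed initial value and the constraint $a\le y\le b$. For admissible $y\in H^1(0,t_1;L^2(\Omega))\cap L^2(0,t_1;W)$, we have $(\partial_ty,U(y))=\frac{d}{dt}\Psi(y)$, where $\Psi$ is the convex energy with gradient $U$. Up to affine terms, the objective therefore equals

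$$\int_0^{t_1}\Big(E(y)+\frac\kappa2\|\partial_ty\|^2\Big)dt+\kappa\,\Psi(y(t_1)).$$

This is strongly convex under the assumptions of Theorem 1.

If $d'$ is not convex, oscillations of $z$ can make $T$ negative. A positive $\lambda$ limits these oscillations, and the number $\theta$ from (4) measures what remains of their effect.

**Lemma 5.** *We have $0\le\theta\le\ell M_2$. Moreover, $\theta=0$ if and only if $d'$ is convex on $I$.*

*Proof:* By the maximum principle, the functions $Z$ in (4) satisfy $a<Z<b$, hence $|\Delta Z|<\ell$. Together with the choice $Z=0$, this gives the bounds.

For smooth convex $\phi$, we have $\langle\phi'(Z)\Delta Z\rangle=-\langle\phi''(Z)|\nabla Z|^2\rangle\le0$. If $d'$ is convex, approximation as in Lemma 4 shows $\theta=0$.

Otherwise, there are $a<s<t<b$ with $d''(s)>d''(t)$. Let $Z=Z(x_1)$ be a mollification of the periodic zigzag function with slopes $\pm1$, minimum $s$, and maximum $t$. As the mollification parameter tends to zero, the integral of $d''(Z)Z''$ over one period tends to $2(d''(s)-d''(t))>0$. We fix a $Z$ for which this integral is positive. For small $\omega>0$, the function $Z(\omega x_1)$ is admissible in (4). Thus $\theta>0$. $\square$

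**Lemma 6.** *For every $\eta>0$ there is $r\ge2$ with the following property. If $Q=(0,r)^N$ and $z\in H^1(Q)$ satisfies $a\le z\le b$ and $a-\frac1r\le z-\Delta z\le b+\frac1r$ in $Q$, then the mean of $d''(z)\Delta z$ over $Q$ is at most $\theta+\eta$.*

*Proof:* Put $f=z-\Delta z$. Since $a<0<b$, there is $\tilde f\in C_c^\infty(Q)$ with $a<\tilde f<b$ and $\langle|f-\tilde f|\rangle\le2/r$. We extend $\tilde f$ periodically. The periodic solution $Z$ of $Z-\Delta Z=\tilde f$ is admissible in (4).

The difference $e=z-Z$ satisfies $|e|\le\ell$ and $e-\Delta e=f-\tilde f$. Testing with $\chi^2e$, where $\chi=\min\{1,\operatorname{dist}(\cdot,\partial Q)\}$, we find

$$\int_Q\big(\chi^2e^2+|\nabla(\chi e)|^2\big)dx=\int_Q\big(|\nabla\chi|^2e^2+\chi^2e\,(f-\tilde f)\big)dx\le C\,r^{N-1}.$$

Hence $\langle e^2\rangle\le C/r$. The function $(s,t)\mapsto d''(s)(s-t)$ is bounded and uniformly continuous on $I\times[a-1,b+1]$. Therefore the means of $d''(z)(z-f)=d''(z)\Delta z$ and $d''(Z)(Z-\tilde f)=d''(Z)\Delta Z$ differ by at most $\eta$ if $r$ is large, uniformly in $z$. $\square$

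**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that $(\mathrm C_{\varepsilon/8})$ holds whenever $\kappa\le c$ and $(1+\varepsilon)\theta\kappa\le\lambda\le c$.*

*Proof:* If $\theta=0$, this follows from Lemma 5 and Theorem 1. Let $\theta>0$, so that $\lambda>0$. We take $r$ from Lemma 6 with $\eta=\varepsilon\theta/2$, and we assume $\lambda M_0\le1/r$ and $\kappa\le1$.

Every $z\in\operatorname{conv}Y_\lambda$ satisfies $a\le z\le b$ and $a-\frac1r\le z+\lambda Az\le b+\frac1r$. In particular, $g:=-\lambda\,Az\,d''(z)$ is bounded by a constant $C$.

We cover $\mathbb R^N$ by a grid of cubes of side $\rho=r\sqrt\lambda$. If such a cube $Q$ lies in $\Omega$, then Lemma 6, after scaling by $\sqrt\lambda$, shows that the mean of $g$ over $Q$ is at most $\theta+\eta$. The Poincaré inequality in $L^1(Q)$, applied to $h^2$, gives

$$\int_Qg\,h^2dx\le(\theta+\eta)\int_Qh^2dx+C\rho\int_Q|\nabla(h^2)|\,dx .$$

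The rest of $\Omega$ lies within the distance $\sqrt N\rho$ of $\Gamma$. Since $\Gamma$ is Lipschitz, the integral of $h^2$ over this strip is at most $C\rho\,\|h^2\|_{W^{1,1}(\Omega)}$. Summation yields

$$-\lambda\,T(z,h)\le(\theta+\eta)\|h\|^2+C\sqrt\lambda\,\|h\|\,\|h\|_{H^1(\Omega)} .$$

We have $\kappa/\sqrt\lambda\le C\sqrt\kappa$, and (6) gives $\|h\|_{H^1(\Omega)}\le C\kappa^{-1/4}\|h\|_W$. Using (11) and (6) once more, we arrive at

$$E''(z)h^2\ge\delta_\kappa\|h\|_W^2+\kappa\,T(z,h)\ge\Big(\delta_\kappa-\frac{1+\varepsilon/2}{1+\varepsilon}-C\kappa^{1/4}\Big)\|h\|_W^2 .$$

As $\kappa\to0$, the bracket tends to $\varepsilon/(2+2\varepsilon)>\varepsilon/4$. $\square$

## 4 Global optimality of stationary points

For $\lambda>0$, the set $Y_\lambda$ is in general not convex, so $(\mathrm C_\delta)$ alone does not imply uniqueness. We need a quantitative form of the boundedness of multipliers proved in [12]. In this section, $y_d\in L^\infty(\Omega)$, and we put

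$$F:=\ell+\|y_d\|_\infty,\qquad\text{so that }\ |\bar y-y_d|\le F .$$

**Lemma 7.** *If $\lambda>0$ and $\bar y$ is stationary, then $\|\mu\|_\infty\le F+2\kappa\ell/\lambda^2$.*

*Proof:* Eliminating $\mu$ from (8), we get

$$\lambda Ap=\lambda(\bar y-y_d)-\kappa\bar u-(1+\lambda d'(\bar y))\,p .$$

Since $|\bar u|\le\ell/\lambda$, Lemma 1 applied to $\pm p$ gives $|p|\le\lambda F+\kappa\ell/\lambda$. The claim follows from $\lambda\mu=-\kappa\bar u-p$. $\square$

**Theorem 3.** *Let $\lambda>0$, let $(\mathrm C_\delta)$ hold with $\delta\in(0,1]$, and suppose that*

$$\delta':=\delta-4\lambda\ell M_2-\frac{2\lambda^3M_2}{2\lambda^2+\kappa}\,\|y_d\|_\infty>0.\tag{13}$$

*Then* (P) *has exactly one stationary point $\bar y$, and*

$$j(y)\ge j(\bar y)+\frac{\delta'}2\,\|y-\bar y\|_W^2\qquad\forall\,y\in Y_\lambda.\tag{14}$$

*Moreover, if $\tau>0$, $h\in W$, $k=Lh$, and $\lambda k+h=0$ a.e. on $\{|\mu|\ge\tau\}$, then*

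$$\|h\|^2+\kappa\|k\|^2-\int_\Omega d''(\bar y)\,p\,h^2dx\ge(\delta'-\lambda\tau M_2)\,\|h\|_W^2.\tag{15}$$

*In particular, the condition* (SSC) *of* [12] *holds for all small $\tau>0$.*

*Proof:* *(i) A pointwise estimate:* By Lemma 7,

$$\frac{2\lambda^3M_2}{2\lambda^2+\kappa}\|\mu\|_\infty\le\frac{2\lambda^3M_2}{2\lambda^2+\kappa}\|y_d\|_\infty+2\lambda\ell M_2\,\frac{\lambda^2+2\kappa}{2\lambda^2+\kappa}\le\delta-\delta' .$$

Consequently, every $h\in W$ satisfies

$$\lambda M_2\,|\mu|\,h^2\le(\delta-\delta')\big(h^2+\kappa(Ah)^2\big)\qquad\text{a.e. on }\{2\lambda^2(Ah)^2\ge h^2\}.\tag{16}$$

*(ii) Global growth:* Let $\bar y$ be stationary and $y\in Y_\lambda$. In the notation of (10), put $S=\{|v-\bar v|<\frac12\lambda M_2h^2\}$. Then

$$j'(\bar y)h\ge\int_\Omega|\mu|\Big(|v-\bar v|-\frac12\lambda M_2h^2\Big)dx\ge-\frac12\int_S\lambda M_2\,|\mu|\,h^2dx .$$

Condition (13) implies $\lambda\ell M_2<\frac14$. Hence $|v-\bar v|\le|h|/8$ on $S$. On the other hand, $d(y)-d(\bar y)$ has the sign of $h$, so that

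$$|v-\bar v|=\big|h+\lambda(d(y)-d(\bar y))+\lambda Ah\big|\ge|h|-\lambda|Ah| .$$

Thus $\lambda|Ah|\ge\frac78|h|$ on $S$, and (16) applies there. We obtain $j'(\bar y)h\ge-\frac12(\delta-\delta')\|h\|_W^2$. Taylor's formula and $(\mathrm C_\delta)$ now give (14). Since this holds for every stationary point, there is exactly one.

*(iii) Second-order condition:* By (8) and (11), the left-hand side of (15) equals

$$E''(\bar y)h^2+\lambda\int_\Omega\mu\,d''(\bar y)\,h^2dx .$$

On $\{|\mu|\ge\tau\}$ we have $\lambda Ah=-(1+\lambda d'(\bar y))h$, so (16) applies. On the complement, $\lambda|\mu\,d''(\bar y)|\le\lambda\tau M_2$. This proves (15).

The left-hand side of (15) is the Hessian of the Lagrangian, the pairs $(h,k)$ considered contain the $\tau$-critical cone of [12], and $\|k\|\le(\kappa^{-1/2}+M_1)\|h\|_W$. This gives (SSC). $\square$

*Remark 3.* Theorems 1–3 and their proofs remain valid if (2) is replaced by $y_a\le\lambda u+y\le y_b$ with measurable bounds $a\le y_a\le y_b\le b$, provided that an admissible state exists.

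Below the line $\lambda=\theta\kappa$, we cannot rely on convexity. There we use an estimate of the adjoint state instead. For $\lambda=0$, bounded optimal controls are known from Casas, Mateos and Vexler [6] in the linear case. We need the explicit dependence on the data.

**Lemma 8.** *Let $\lambda\ge0$, $\gamma>0$, and $\gamma\lambda\le1$. Then every stationary point satisfies*

$$\|p\|_\infty\le\kappa M_0+\kappa\gamma\ell+F/\gamma .$$

*Proof:* We define

$$q=-p/\kappa,\qquad\psi=\bar y-a\in[0,\ell],\qquad s=M_0+\frac F{\kappa\gamma},\qquad w=q-\gamma\psi-s .$$

By reflection, it suffices to prove $w\le0$. Notice that $w=q-\gamma\bar y-s_0$ with $s_0=s-\gamma a\ge0$.

*(i) The case $\lambda>0$:* Here $q=\bar u+\lambda\mu/\kappa$. Where $\mu<0$, we have $\lambda\bar u=a-\bar y\le0$ and hence $q<0$. On $\{w>0\}$ we have $q>0$, and so $\mu\ge0$. On this set, the adjoint equation and the state equation yield

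$$A(q-\gamma\bar y)\le\frac{F-\mu}\kappa-\gamma\Big(q-\frac{\lambda\mu}\kappa-M_0\Big)\le-\gamma\,(q-s)<0 .$$

Lemma 1 gives $w\le0$.

*(ii) The case $\lambda=0$:* Now $q=\bar u$ is only known to belong to $L^2(\Omega)$. Let $z\in W$ with $0\le z\le\psi$. Then $\bar y-z\in Y_0$, and (7) gives $\kappa(\bar u,Lz)\le F\int_\Omega z\,dx$. Furthermore,

$$(\gamma\psi+s,Az)=\gamma(A\bar y,z)+s_0\beta\int_\Gamma z\,ds\ge\gamma(\bar u,z)-\gamma M_0\int_\Omega z\,dx$$

and $(\gamma\psi+s,(d'(\bar y)+\gamma)z)\ge\gamma s\int_\Omega z\,dx$. These three inequalities imply

$$(w,(L+\gamma)z)\le\Big(\frac F\kappa+\gamma M_0-\gamma s\Big)\int_\Omega z\,dx=0.\tag{17}$$

We construct a suitable $z$ by the bounded penalization of Lewy and Stampacchia, cf. [11]. Put $\xi=(w_+-A\bar y)_+\in L^2(\Omega)$. Since $w\le\bar u-M_0\le A\bar y$, the function $\xi$ vanishes on $\{w>0\}$. Hence $\xi w\le0$. For $\eta>0$, let $z_\eta\in W$ solve

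$$(L+\gamma)z_\eta+\xi\,\min\Big\{1,\frac{(z_\eta)_+}{\psi+\eta}\Big\}=w_+ .$$

This is the Euler equation of a coercive convex functional on $H^1(\Omega)$. The solutions are bounded in $W$, and $(w,(L+\gamma)z_\eta)\ge\|w_+\|^2$.

On $\{z_\eta<0\}$ we have $Az_\eta>0$. On $\{z_\eta>\psi+\eta\}=\{z_\eta-\bar y>\eta-a\}$ we have

$$A(z_\eta-\bar y)\le w_+-\xi-A\bar y-\gamma z_\eta<0 .$$

So $0\le z_\eta\le\psi+\eta$ by Lemma 1. A weak accumulation point $z$ for $\eta\to0$ satisfies $0\le z\le\psi$ and $(w,(L+\gamma)z)\ge\|w_+\|^2$. Now (17) shows $w_+=0$. $\square$

It remains to combine this bound with the comparison argument of [1].

**Theorem 4.** *Let $M_2>0$, $0\le\lambda\le4\ell M_2\kappa$, and $\kappa\,(M_0M_2+4\ell M_2^2F)<\frac34$. Then* (P) *has exactly one stationary point.*

*Proof:* Let $\bar y$ be stationary. Lemma 8 with $\gamma=1/(4\ell M_2\kappa)$ gives $M_2\|p\|_\infty<1$. For $y\in Y_\lambda$ we have $U(y)-\bar u=Lh+B$, and therefore

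$$j(y)-j(\bar y)=\tfrac12\|h\|^2+\tfrac\kappa2\|U(y)-\bar u\|^2+j'(\bar y)h+\kappa(\bar u,B).$$

By (7), or by (8) and (10), the last two terms add up to at least $-(p,B)\ge-\frac12M_2\|p\|_\infty\|h\|^2$. Hence every stationary point is the strict global minimizer. $\square$

## 5 Desired states with two global solutions

To show that these results are sharp, we use the function

$$E_R(w):=\min_{y\in Y_\lambda}\big\{E(y)+R\,\|y-w\|_{L^1(\Omega)}\big\},\qquad w\in L^2(\Omega),\ R>0 .$$

Clearly $E_R\le E$ on $Y_\lambda$. The next lemma is a version, with a bound on the desired state, of the principle that unique solvability forces convexity. This principle comes from the theory of Chebyshev sets, see Asplund [3]. It was applied to tracking problems in [7].

**Lemma 9.** *If* (P) *has only one global solution for every $y_d$ with $\|y_d\|_\infty\le R$, then $E_R$ is convex.*

*Proof:* Let $\mathcal B=\{f\mid\|f\|_\infty\le R\}$. For $f\in\mathcal B$, let $y_f$ be the optimal state for $y_d=f$, and put

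$$\Phi(f)=E(y_f)-(f,y_f)=\min_{y\in Y_\lambda}\{E(y)-(f,y)\}.$$

By uniqueness and the compactness in Lemma 2, the map $f\mapsto y_f$ is continuous in $L^2(\Omega)$. The function $\Phi$ is weakly upper semicontinuous. Hence, for fixed $w$, the function $\Phi(\cdot)+(\cdot,w)$ attains its maximum over $\mathcal B$ at some $f$.

For $g\in\mathcal B$ and $f_t=f+t(g-f)$ with $0<t\le1$, we have

$$\Phi(f_t)+t\,(g-f,w)\le\Phi(f)\le E(y_{f_t})-(f,y_{f_t})=\Phi(f_t)+t\,(g-f,y_{f_t}).$$

Letting $t\downarrow0$, we find $(g-f,w-y_f)\le0$ for all $g\in\mathcal B$. This means $(f,w-y_f)=R\|w-y_f\|_{L^1(\Omega)}$. Consequently,

$$\max_{g\in\mathcal B}\{\Phi(g)+(g,w)\}=E(y_f)+R\,\|w-y_f\|_{L^1(\Omega)}\ge E_R(w).$$

The reverse inequality is immediate from the definition of $\Phi$. So $E_R$ is a maximum of affine functions. $\square$

Our first construction exploits the nonconvexity of the set $Y_\lambda$.

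**Theorem 5.** *Suppose that $d$ is not affine on $I$. Then there are $\lambda_0,C>0$ such that, for all $\kappa>0$ and $0<\lambda\le\lambda_0$, problem* (P) *has at least two global solutions for some $y_d$ with $\|y_d\|_\infty\le C(\lambda^{-1}+\kappa\lambda^{-3})$.*

*Proof:* There are $a<s_1<s_2<b$ with

$$\vartheta:=d\Big(\frac{s_1+s_2}2\Big)-\frac{d(s_1)+d(s_2)}2\neq0 .$$

After a reflection, we may assume $\vartheta>0$.

*(i) Two admissible states:* Put $t_i=(s_i-a)/\ell$ for $i=1,2$. Let $V_i$ be the $1$-periodic function that equals $b$ on $[0,t_i)$ and $a$ on $[t_i,1)$. Its mean is $s_i$. Let $\rho=\omega\sqrt\lambda$, where $\omega\in(0,1]$ will be fixed below. Until then, all constants are independent of $\omega$.

We set $v_i(x)=V_i(x_1/\rho)$. By Lemma 2, there are $y_i\in Y_\lambda$ with $y_i+\lambda U(y_i)=v_i$, and

$$E(y_i)\le C\,(1+\kappa\lambda^{-2}).\tag{18}$$

We can write $v_i-s_i=\partial_1\Theta_i$ with a Lipschitz function satisfying $|\Theta_i|\le\ell\rho$. Testing the equation for $y_i$ with $e_i=y_i-s_i$, integrating by parts, and using $|e_i|\le\ell$, we get

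$$\|e_i\|^2+\lambda\|\nabla e_i\|^2\le C\lambda+(\partial_1\Theta_i,e_i)\le C\big(\lambda+\rho+\rho\|\nabla e_i\|\big)\le\lambda\|\nabla e_i\|^2+C(\lambda+\omega^2).$$

Hence $\|y_i-s_i\|_{L^1(\Omega)}\le C(\omega+\sqrt\lambda)$.

*(ii) The distance of the midpoint from $Y_\lambda$:* Let $w=\frac12(y_1+y_2)$ and $\varphi(x)=\chi(x)\zeta(x_1/\rho)$. Here $\chi\in C_c^\infty(\Omega)$, and $\zeta$ is smooth, $1$-periodic, and supported in $(0,t_1)+\mathbb Z$. Both are fixed nonzero functions with values in $[0,1]$. For small $\lambda$, we have $\int_\Omega\varphi\,dx\ge c_0>0$ and $\lambda|\Delta\varphi|\le C\omega^{-2}$.

On the support of $\varphi$, we have $v_1=v_2=b$, and hence

$$w+\lambda U(w)=b+\lambda\Big(d(w)-\frac{d(y_1)+d(y_2)}2\Big).$$

By (i), every $y\in Y_\lambda$ therefore satisfies

$$\lambda\big(\vartheta c_0-C(\omega+\sqrt\lambda)\big)\le\int_\Omega\varphi\,\big(w+\lambda U(w)-y-\lambda U(y)\big)dx\le\big(1+C\omega^{-2}+\lambda M_1\big)\|w-y\|_{L^1(\Omega)} .$$

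We fix $\omega$ and $\lambda_0$ so small that the left-hand side is at least $\lambda\vartheta c_0/2$. Then $\|w-y\|_{L^1(\Omega)}\ge c\lambda$ for all $y\in Y_\lambda$, and so $E_R(w)\ge cR\lambda$.

In view of (18), $E_R$ is not convex if $R$ is a sufficiently large multiple of $\lambda^{-1}+\kappa\lambda^{-3}$. Lemma 9 completes the proof. $\square$

Our second construction exploits the nonconvexity of the functional $E$.

**Theorem 6.** *Let $\theta>0$ and $\varepsilon\in(0,1)$. There are $\sigma_0,C>0$ with the following property. If $\kappa>0$, $0<\sigma\le\min\{\sigma_0,(1-\varepsilon)\theta\kappa\}$, and $0\le\lambda\le\sigma$, then* (P) *has at least two global solutions for some $y_d$ with $\|y_d\|_\infty\le C(1+\kappa\sigma^{-2})$.*

*Proof:* We fix a function $Z$ as in (4) with $\langle d''(Z)\Delta Z\rangle\ge(1-\varepsilon/4)\theta$. There is $m>0$ such that $0$ and all values of $Z$ and $Z-\Delta Z$ lie in $[a+2m,b-2m]$. We also fix $h\in C_c^\infty(\Omega)\setminus\{0\}$ with $\|h\|_\infty\le m$, so small that

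$$\ell\,|d''(s)-d''(s')|\le\varepsilon\theta/8\qquad\text{for }s,s'\in I,\ |s-s'|\le\|h\|_\infty.\tag{19}$$

Finally, let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ near the support of $h$. We consider

$$y_t(x)=\chi(x)\,Z(x/\sqrt\sigma)+t\,h(x),\qquad|t|\le1 .$$

All constants below are independent of $\sigma\le1$.

*(i) Admissibility:* Since $\lambda\le\sigma$, we have, uniformly in $x$ and $t$,

$$y_t+\lambda U(y_t)=\chi\cdot\Big(Z-\frac\lambda\sigma\Delta Z\Big)(x/\sqrt\sigma)+th+O(\sqrt\sigma).$$

The first term is a convex combination of $0$, $Z$, and $Z-\Delta Z$. Hence $y_t\in Y_\lambda$ for small $\sigma$.

*(ii) Concavity along the segment:* As $\sigma\to0$, the function $(d''(Z)\Delta Z)(x/\sqrt\sigma)$ converges weakly to its mean. Together with (19) and $|\Delta Z|\le\ell$, this gives, for small $\sigma$,

$$T(y_t,h)\le-\frac1\sigma\Big(1-\frac\varepsilon2\Big)\theta\,\|h\|^2+C .$$

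By assumption, $1\le(1-\varepsilon)\theta\kappa/\sigma$. Therefore (11) yields

$$E''(y_t)h^2\le\|h\|^2+C\kappa+\kappa\,T(y_t,h)\le\kappa\Big(C-\frac{\varepsilon\theta}{2\sigma}\|h\|^2\Big).$$

Integration with respect to $t$ gives

$$\tfrac12\big(E(y_1)+E(y_{-1})\big)\le E(y_0)+\kappa\,(C-c/\sigma).\tag{20}$$

*(iii) A lower bound at the midpoint:* The control $u_0=U(y_0)$ satisfies $u_0-d(0)\in C_c^2(\Omega)$ and $|u_0|+|\Delta u_0|\le C\sigma^{-2}$. For $y\in Y_\lambda$ and $e=y-y_0$, the convexity of the squared norm gives

$$
\begin{aligned}
E(y)-E(y_0)&\ge(y_0,e)+\kappa\big(u_0,\,Ae+d(y)-d(y_0)\big)\\
&=(y_0-\kappa\Delta u_0,e)+\kappa\big(u_0,d(y)-d(y_0)\big)+\kappa\beta\,d(0)\int_\Gamma e\,ds\\
&\ge-C_1(1+\kappa\sigma^{-2})\,\|e\|_{L^1(\Omega)}-C\kappa .
\end{aligned}
$$

With $R=C_1(1+\kappa\sigma^{-2})$, this means $E_R(y_0)\ge E(y_0)-C\kappa$. If $\sigma_0$ is small enough, (20) now implies $E_R(y_0)>\frac12(E_R(y_1)+E_R(y_{-1}))$. Lemma 9 applies. $\square$

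## 6 The radius of uniqueness

We can now state the two main results. The first one characterizes unique solvability under pure state constraints.

**Theorem 7.** *Let $\lambda=0$. Under the assumptions of Section 1, the following statements are equivalent:*

(a) *The derivative $d'$ is convex on $[a,b]$.*

(b) *For every $\kappa>0$ with $M_1\sqrt\kappa+K\kappa<1$ and every $y_d\in L^2(\Omega)$, the functional $j$ is strongly convex on $Y_0$, and* (P) *has exactly one stationary point.*

(c) *There is a $\kappa>0$ such that* (P) *has only one global solution for every $y_d\in L^\infty(\Omega)$.*

*Proof:* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, then $\theta>0$ by Lemma 5. For any $\kappa>0$, Theorem 6 with $\varepsilon=\frac12$ and $\sigma=\min\{\sigma_0,\theta\kappa/2\}$ provides a bounded desired state with two global solutions. So (c) fails. $\square$

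*Remark 4.* Some restriction on $\kappa$ is needed in (b). Let $\beta=0$ and $K\kappa>1$, which is possible for $d(s)=e^s-1$ and $a<-\log2$. By (11), $E$ is strictly concave along the constant functions near some $s\in(a,b)$. Step (iii) above, with $y_0\equiv s$ and $(u_0,Ae)=0$, gives $E_R(s)=E(s)$ for large $R$. By Lemma 9, uniqueness fails for some bounded desired state.

**Definition 2.** *The radius $R_s(\kappa,\lambda)$ is the supremum of all $R\ge0$ such that* (P) *has exactly one stationary point whenever $\|y_d\|_\infty<R$. The radius $R_g(\kappa,\lambda)$ is defined in the same way, with global solutions in place of stationary points.*

By Lemmas 2 and 3, we have $R_s\le R_g$.

**Theorem 8.** *In addition to the assumptions of Section 1, suppose that $d$ is not affine on $[a,b]$. For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for $0<\kappa\le c$ and $0\le\lambda\le c$.*

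(a) *If $\lambda\ge(1+\varepsilon)\theta\kappa$, then*

$$c\,\Big(\frac1\lambda+\frac\kappa{\lambda^3}\Big)\le R_s(\kappa,\lambda)\le R_g(\kappa,\lambda)\le C\,\Big(\frac1\lambda+\frac\kappa{\lambda^3}\Big).$$

*For $\lambda=\theta=0$, this means that both radii are infinite.*

(b) *If $\lambda<(1-\varepsilon)\theta\kappa$, then*

$$\frac c\kappa\le R_s(\kappa,\lambda)\le R_g(\kappa,\lambda)\le\frac C\kappa .$$

*If $d'$ is convex on $[a,b]$, then $\theta=0$, and* (a) *covers all these $\kappa$ and $\lambda$.*

*Proof:* Notice that $M_2>0$.

(a) The case $\lambda=\theta=0$ is contained in Lemma 5 and Theorem 1. Let $\lambda>0$. By Theorem 2, $(\mathrm C_\delta)$ holds with $\delta=\varepsilon/8$. If $4\lambda\ell M_2\le\delta/4$ and

$$\|y_d\|_\infty\le\frac\delta{4M_2}\Big(\frac1\lambda+\frac\kappa{\lambda^3}\Big),$$

then (13) holds with $\delta'\ge\delta/4$. Theorem 3 gives the lower bound, and Theorem 5 gives the upper bound.

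(b) Here $\theta>0$, and $\lambda\le\ell M_2\kappa$ by Lemma 5. For small $\kappa$, Theorem 4 applies whenever $\|y_d\|_\infty\le1/(8\ell M_2^2\kappa)$. The upper bound follows from Theorem 6 with $\sigma=(1-\varepsilon)\theta\kappa$. $\square$

The Lavrentiev regularization thus has opposite effects in the two cases of Theorem 7, for small $\kappa$ and $\lambda$. If $d'$ is convex and not constant, it turns an infinite radius into a finite one. If $d'$ is not convex, it raises the radius from the order $\kappa^{-1}$ to the order $\kappa^{-2}$ when $\lambda/\kappa$ passes $\theta$. On the critical line $\lambda=\theta\kappa>0$ itself, Theorems 4 and 5 only give $c\kappa^{-1}\le R_s\le R_g\le C\kappa^{-2}$. We do not determine the order there.

## 7 Two test examples

The computations in [12] use

$$\beta=0,\qquad I=[-1,1],\qquad\kappa=\lambda=5\cdot10^{-6},\qquad y_d=8\sin(\pi x_1)\sin(\pi x_2)-4 .$$

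We check (13) for both nonlinearities considered there. Since $\kappa=\lambda$, the factor in front of $\|y_d\|_\infty$ in (13) is at most $2\lambda^2M_2$.

In the first example, $d(s)=s+s^3$. Here $M_1=4$, $M_2=6$, and $K=0$. Theorem 1 gives $(\mathrm C_\delta)$ with $\delta=0.99$, and

$$\delta'\ge0.99-2.4\cdot10^{-4}-3\cdot10^{-10}\,\|y_d\|_\infty .$$

So Theorem 3 applies whenever $\|y_d\|_\infty\le10^9$.

In the second example, $d(s)=s+e^{5s}$. Now $\delta_\kappa$ is negative, and we sharpen Lemma 4 by keeping the term with $d'''$. On $I$ we have $d''^2\le m\,d'''$ with $m=5e^5<742.1$. Since $\beta=0$, every $z\in Y_0$ satisfies

$$T(z,h)=\int_\Omega\big(d'''(z)|\nabla z|^2h^2+2d''(z)\,h\,\nabla z\cdot\nabla h\big)dx\ge-m\|\nabla h\|^2=-m\,(h,Ah).$$

Moreover, $|2d'-m|\le m+2$ on $I$. We also have $K=0$, because

$$d'^2+d\,d''\ge1+(10+25s)e^{5s}\ge1-5e^{-3}>0 .$$

From (11) and (6) we obtain

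$$E''(z)h^2\ge\Big(1-\frac{m+2}2\sqrt\kappa\Big)\|h\|_W^2\ge\frac16\,\|h\|_W^2 .$$

With $M_2=25e^5<3711$, it follows that

$$\delta'\ge\tfrac16-0.149-1.9\cdot10^{-7}\,\|y_d\|_\infty .$$

So Theorem 3 applies whenever $\|y_d\|_\infty\le10^4$.

Consequently, each of the two continuous problems underlying the computations in [12] has exactly one stationary point. It is the global solution, and it satisfies (SSC). The corresponding problems with $\lambda=0$ are strongly convex in the state for every $y_d\in L^2(\Omega)$.
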